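\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\neigh}{\mathcal{N}}
\DeclareMathOperator{\spt}{spt}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A Minimum Principle for Shielding in Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schmitzer's sparse algorithm for discrete optimal transport rests on the
following theorem: a coupling that is optimal on one of its shielding
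neighbourhoods is globally optimal. The original proof builds a chain of local
constraints for every omitted dual constraint and shows that the construction
cannot cycle. We give a proof of a few lines that needs no chains. A shielded
pair cannot minimize the reduced cost, so the minimum is attained inside the
neighbourhood, where it is non-negative. The argument covers the full theorem,
including infinite costs and vanishing masses. Correctness of the algorithm and
existence of the chains follow as corollaries.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background and Motivation}
Optimal transport between finite sets $X$ and $Y$ is a linear program with
$|X|\cdot|Y|$ variables. Multi-scale solvers such as
\cite{SchmitzerSchnoerr,ObermanRuan} keep only the variables in a small set
$\neigh\subset X\times Y$. It must then be decided whether the solution found on
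$\neigh$ also solves the full problem, preferably without inspecting every
omitted pair.

Schmitzer's shielding neighbourhoods \cite{Schmitzer2015,Schmitzer2016} serve
this purpose. His main theorem \cite[Cor.~3.10]{Schmitzer2016} says that on such
a set local optimality implies global optimality. The resulting method was
benchmarked in \cite{DOTmark} and given a faster implementation in
\cite{GridOT}, which refers to \cite{Schmitzer2016} for correctness. Other
recent solvers search for violated dual constraints \cite{Sun2026}, or use a
local test under an assumption on where the non-positive reduced costs lie
\cite[Prop.~2.2]{Maggioni2026}.

The only earlier proof of the theorem that we know is Schmitzer's. It introduces
certain chains of pairs, called \emph{short-cuts}, and has four steps. A first
telescoping sum shows that a short-cut implies a dual constraint. A second shows
that a chain of shields is a short-cut. An auxiliary algorithm generates such
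chains. Two further sums, taken around a hypothetical cycle, show that this
algorithm stops \cite[Props.~3.2, 3.4, 3.6 and Alg.~3.7]{Schmitzer2016}.

\subsection{Outline and Contribution}
We replace these four steps by one inequality, applied at a pair of smallest
reduced cost. The definitions, the theorem and the algorithm are Schmitzer's.
The contribution of this article is the proof.

Section~\ref{sec:Background} fixes notation and states linear programming
duality. This is the only result quoted in the proof, and the original proof
uses it too. Section~\ref{sec:Main} proves \emph{global optimality}
(Theorem~\ref{thm:Main}). The remaining parts are not needed for that proof.
Section~\ref{sec:Algorithm} deduces \emph{correctness of the sparse algorithm},
and Section~\ref{sec:Discussion} discusses a variant and the origin of the
ideas. Appendix~\ref{apx:Proofs} recovers the existence of short-cuts and gives
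a second short proof of the theorem that uses no duality.

\section{Background on Optimal Transport}
\label{sec:Background}

\paragraph{Notation.}
Throughout, $\mu$ and $\nu$ are probability measures on finite sets $X$ and $Y$,
and $c:X\times Y\to\R\cup\{\infty\}$ is an arbitrary cost. The support
$\spt\gamma$ of a measure $\gamma$ is its set of points of positive mass. We
put $\infty\cdot0=0$.

\paragraph{Discrete Optimal Transport.}
A \emph{coupling} is a probability measure $\gamma$ on $X\times Y$ with
marginals $\mu$ and $\nu$. Its cost is
\[
  C(\gamma)=\sum_{x,y}c(x,y)\,\gamma(x,y),
\]
and it is \emph{globally optimal} if no coupling costs less. A
\emph{neighbourhood} is any set $\neigh\subset X\times Y$. It is \emph{feasible}
if it contains the support of a coupling of finite cost. A \emph{local
optimizer} for $\neigh$ is a cheapest coupling among those supported in
$\neigh$.

\paragraph{Reduced Costs.}
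Let $\pi$ be a local optimizer for a feasible $\neigh$. Then there are
$\alpha:X\to\R$ and $\beta:Y\to\R$ whose \emph{reduced cost}
$r(x,y)=c(x,y)-\alpha(x)-\beta(y)$ satisfies
\begin{equation}
  \label{eq:Dual}
  r\geq0\ \text{ on }\neigh,\qquad r=0\ \text{ on }\spt\pi .
\end{equation}
This is strong duality with complementary slackness
\cite[Thms.~4.4 and 4.5]{BertsimasTsitsiklis}, for the linear program whose
variables are the masses of the pairs in $\neigh$ of finite cost. (At pairs of
infinite cost, $r=\infty$.) The pairs $(\alpha,\beta)$ satisfying
\eqref{eq:Dual} are exactly the \emph{local dual optimizers}. Duality gives no
information on the sign of $r$ outside $\neigh$.

\section{Optimal Transport and a Minimum Principle}
\label{sec:Main}

\subsection{Shielding Condition}
Suppose that $x$ sends mass to $y$ and $x_s$ sends mass to $y_s$. Shielding
means that they would save cost by exchanging destinations.

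\begin{definition}[Shielding Neighbourhood {\cite[Defs.~3.3 and 3.5]{Schmitzer2016}}]
\label{def:Shielding}
Let $\pi$ be a coupling of finite cost. A neighbourhood $\neigh\supset\spt\pi$
is \emph{shielding} for $\pi$ if every $(x,y)\notin\neigh$ has a \emph{shield},
that is, a pair $(x_s,y_s)\in\spt\pi$ with $(x,y_s)\in\neigh$ and
\begin{equation}
  \label{eq:Shield}
  c(x,y)+c(x_s,y_s)>c(x,y_s)+c(x_s,y).
\end{equation}
\end{definition}

\begin{remark}[Infinite Costs]
In \cite{Schmitzer2016} the inequality is written as
$c(x,y)-c(x_s,y)>c(x,y_s)-c(x_s,y_s)$. The two forms are equivalent. Indeed,
$c(x_s,y_s)$ is finite because $C(\pi)$ is, and either form, when it is defined
and true, forces $c(x,y_s)$ and $c(x_s,y)$ to be finite.
\end{remark}

\subsection{Global Optimality}

\begin{theorem}[Schmitzer {\cite[Cor.~3.10]{Schmitzer2016}}]
\label{thm:Main}
If $\pi$ is a local optimizer for a feasible neighbourhood $\neigh$ that is
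shielding for $\pi$, then $\pi$ is globally optimal.
\end{theorem}

\begin{proof}
Take $\alpha$, $\beta$ and $r$ as in \eqref{eq:Dual}. Let $(x,y)\notin\neigh$
and let $(x_s,y_s)$ be a shield for it. Subtracting
$\alpha(x)+\alpha(x_s)+\beta(y)+\beta(y_s)$ from both sides of
\eqref{eq:Shield} and using \eqref{eq:Dual} gives
\begin{equation}
  \label{eq:Descent}
  r(x,y)\;=\;r(x,y)+r(x_s,y_s)\;>\;r(x,y_s)+r(x_s,y)\;\geq\;r(x_s,y).
\end{equation}
So no pair outside $\neigh$ minimizes $r$. The minimum of $r$ over the finite
set $X\times Y$ is therefore attained in $\neigh$, and hence $r\geq0$
everywhere. Any coupling $\gamma$ has the same marginals as $\pi$, so
\begin{equation}
  \label{eq:Gap}
  C(\gamma)-C(\pi)=\sum_{X\times Y}r\,\gamma-\sum_{X\times Y}r\,\pi
  =\sum_{X\times Y}r\,\gamma\;\geq\;0 .
\end{equation}
Thus $\pi$ is globally optimal.
\end{proof}

The same lines give information on all optimizers.

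\begin{corollary}[Primal and Dual Optimizers]
Under the assumptions of Theorem~\ref{thm:Main}, every local dual optimizer
satisfies $\alpha(x)+\beta(y)\leq c(x,y)$ on $X\times Y$, with strict inequality
outside $\neigh$. Every globally optimal coupling is supported in $\neigh$.
\end{corollary}

\begin{proof}
The proof above applies to any local dual optimizer and shows $r\geq0$. Then
\eqref{eq:Descent} gives $r>0$ outside $\neigh$. By \eqref{eq:Gap}, a coupling
with mass outside $\neigh$ costs more than $\pi$.
\end{proof}

\section{The Sparse Multi-Scale Algorithm}
\label{sec:Algorithm}

\subsection{Basic Algorithm}
Schmitzer's method alternates between solving and shielding.

\begin{algorithm}[{\cite[Alg.~4.1]{Schmitzer2016}}]
\label{alg:Sparse}
Input: a feasible neighbourhood $\neigh_1$. For $k=1,2,\ldots$:
\begin{enumerate}[label=(\roman*)]
  \item Choose a local optimizer $\pi_{k+1}$ for $\neigh_k$.
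  \item Choose a neighbourhood $\neigh_{k+1}$ that is shielding for $\pi_{k+1}$.
  \item If $k\geq2$ and $C(\pi_{k+1})=C(\pi_k)$, stop and return
        $(\pi_{k+1},\neigh_{k+1})$.
\end{enumerate}
\end{algorithm}

\begin{proposition}[{\cite[Prop.~4.2]{Schmitzer2016}}]
\label{prop:Algorithm}
Algorithm~\ref{alg:Sparse} stops, and the coupling it returns is globally
optimal.
\end{proposition}

\begin{proof}
The deduction from Theorem~\ref{thm:Main} follows \cite{Schmitzer2016}. For
$k\geq2$ we have $\spt\pi_k\subset\neigh_k$. So, inductively, $\neigh_k$ is
feasible and $C(\pi_{k+1})\leq C(\pi_k)<\infty$. Each of these costs is the
optimal value on one of the finitely many subsets of $X\times Y$, so equality
holds for some $k$. For this $k$, the coupling $\pi_k$ is a local optimizer for
its own shielding neighbourhood $\neigh_k$. By Theorem~\ref{thm:Main} it is
globally optimal, and so is $\pi_{k+1}$, which has the same cost.
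\end{proof}

\subsection{Multi-Scale Scheme}
In \cite[Alg.~4.6]{Schmitzer2016} the coarser scales serve only to choose
$\neigh_1$. One partitions $X$ and $Y$ into cells, takes a coupling $\gamma$ of
the cell masses, and lets $\neigh_1$ be the union of the products $A\times B$
of cells with $\gamma(A,B)>0$. Giving each $(x,y)$ in such a product the mass
\[
  \gamma(A,B)\,\frac{\mu(x)}{\mu(A)}\,\frac{\nu(y)}{\nu(B)}
\]
defines a coupling of $\mu$ and $\nu$ supported in $\neigh_1$. For finite costs,
the case asserted in \cite[Rem.~4.7]{Schmitzer2016}, $\neigh_1$ is thus feasible
and Proposition~\ref{prop:Algorithm} applies at each refinement.

\section{Discussion and Conclusion}
\label{sec:Discussion}

\paragraph{Symmetry.}
Schmitzer mentions that shielding can be weakened to a condition symmetric in
$X$ and $Y$ \cite[Sect.~7]{Schmitzer2016}. Here this takes no extra work. In
Definition~\ref{def:Shielding} it suffices that one of $(x,y_s)$ and $(x_s,y)$
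lies in $\neigh$, and the choice may vary from pair to pair. By the strict
inequality in \eqref{eq:Descent}, the other one then has smaller reduced cost
than $(x,y)$, and the rest of the proof is unchanged.

\paragraph{Comparison with \cite{Schmitzer2016}.}
Both proofs start from \eqref{eq:Dual} and \eqref{eq:Shield}. The closest
earlier argument is the proof of \cite[Prop.~3.6]{Schmitzer2016}, where these
relations are summed separately around a cycle to reach a contradiction.
Combining them for a single shield shows that $r$ decreases strictly. One can
then start at the minimum of $r$, and there is no chain to define, construct or
sum over.

\paragraph{Related Ideas.}
Arguing at an extremal point is a classical device, familiar from maximum
principles for difference equations \cite{CFL}. Selecting the variable of
smallest reduced cost is Dantzig's pivot rule \cite{Dantzig}. A monotone
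quantity of a similar kind, the power distance, excludes cycles in
Edelsbrunner's acyclicity theorem \cite{Edelsbrunner}. We claim only the
application of this device to shielding, which we have not seen elsewhere.

\paragraph{Conclusion.}
A shielding neighbourhood contains every minimizer of the reduced cost, and this
explains why local optimality on it is global. Our argument concerns
correctness alone. For the construction of small shielding neighbourhoods for
particular costs, and for numerical results, see
\cite[Sects.~5 and 6]{Schmitzer2016}.

\appendix
\section{Additional Proofs}
\label{apx:Proofs}

\paragraph{Existence of Short-Cuts.}
Short-cuts are no longer needed, but they are easily recovered. Following
\cite[Def.~3.1]{Schmitzer2016}, a list $(x_2,y_2),\ldots,(x_m,y_m)$ of pairs in
$\spt\pi$ is a \emph{short-cut} for $(x,y)$ if, with $x_1=x$ and $y_{m+1}=y$, we
have $(x_i,y_{i+1})\in\neigh$ for $1\leq i\leq m$ and
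\[
  c(x,y)\geq c(x_1,y_2)+\sum_{i=2}^{m}\bigl[c(x_i,y_{i+1})-c(x_i,y_i)\bigr].
\]
The empty list ($m=1$) is a short-cut for every pair in $\neigh$.

\begin{corollary}[cf.\ {\cite[Prop.~3.6]{Schmitzer2016}}]
Under the assumptions of Theorem~\ref{thm:Main}, every pair has a short-cut.
\end{corollary}

\begin{proof}
Otherwise choose a pair $(x,y)$ without a short-cut for which $r$ is smallest.
It lies outside $\neigh$, so it has a shield $(x_s,y_s)$. By \eqref{eq:Descent}
and minimality, $(x_s,y)$ has a short-cut. Since
$c(x,y)>c(x,y_s)-c(x_s,y_s)+c(x_s,y)$, putting $(x_s,y_s)$ at the front of that
list gives a short-cut for $(x,y)$, a contradiction.
\end{proof}

\begin{remark}
Local optimality of $\pi$ is used in the proof of
\cite[Prop.~3.6]{Schmitzer2016}, although it is not listed in the statement. It
cannot be dropped. Let $X=Y=\{1,2,3\}$, let $\pi$ be uniform on the diagonal,
and let $c(1,1)=c(2,2)=1$ and $c=0$ elsewhere. Let $\neigh$ omit only $(1,3)$
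and $(2,3)$. These pairs have the shields $(2,2)$ and $(1,1)$. But a short-cut
for $(1,3)$ would have all $x_i\in\{1,2\}$, contradicting $(x_m,3)\in\neigh$.
\end{remark}

\paragraph{A Proof of Theorem~\ref{thm:Main} without Duality.}
This argument combines two standard devices, an exact penalty \cite{Zangwill}
and the mass exchange used for Monge matrices \cite{Burkard}. It quotes only
the fact that a non-empty bounded polyhedron is the convex hull of its finitely
many vertices \cite[Chap.~2]{BertsimasTsitsiklis}.

The couplings of finite cost form such a polyhedron $P$. Let $M(\gamma)$ be the
mass of $\gamma$ outside $\neigh$. Both $C$ and $M$ are linear on $P$. Suppose
that $\pi$ is not globally optimal. Then some vertex $v$ has $C(v)<C(\pi)$, and
$M(v)>0$ by local optimality. Hence
\[
  \lambda=\max\Bigl\{\frac{C(\pi)-C(v)}{M(v)}\;:\;
  v\text{ a vertex of }P,\ M(v)>0\Bigr\}
\]
is positive. Let $w$ be a vertex attaining it. We have $C+\lambda M\geq C(\pi)$
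at every vertex, by the choice of $\lambda$ where $M>0$ and by local optimality
where $M=0$. So this inequality holds on $P$, with equality at $\pi$ and at $w$.
Therefore $\gamma=(\pi+w)/2$ minimizes $C+\lambda M$ over $P$.

Choose $(x,y)\in\spt w\setminus\neigh$ and a shield $(x_s,y_s)$ for it. Both
pairs lie in $\spt\gamma$. Remove a small mass $\varepsilon>0$ from each of
them, and add $\varepsilon$ to each of $(x,y_s)$ and $(x_s,y)$. The marginals
are unchanged and $C$ decreases strictly by \eqref{eq:Shield}, so the new
coupling lies in $P$. Moreover $M$ does not increase, because
$(x,y)\notin\neigh$ and $(x,y_s)\in\neigh$. This contradicts the minimality of
$\gamma$. \qed

\begin{thebibliography}{10}

\bibitem{BertsimasTsitsiklis}
D.~Bertsimas and J.~N. Tsitsiklis.
\newblock {\em Introduction to Linear Optimization}.
\newblock Athena Scientific, 1997.

\bibitem{Burkard}
R.~E. Burkard, B.~Klinz, and R.~Rudolf.
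\newblock Perspectives of {M}onge properties in optimization.
\newblock {\em Discrete Appl. Math.}, 70(2):95--161, 1996.

\bibitem{CFL}
R.~Courant, K.~Friedrichs, and H.~Lewy.
\newblock \"Uber die partiellen Differenzengleichungen der mathematischen Physik.
\newblock {\em Math. Ann.}, 100:32--74, 1928.

\bibitem{Dantzig}
G.~B. Dantzig.
\newblock {\em Linear Programming and Extensions}.
\newblock Princeton University Press, 1963.

\bibitem{Edelsbrunner}
H.~Edelsbrunner.
\newblock An acyclicity theorem for cell complexes in $d$ dimensions.
\newblock {\em Combinatorica}, 10(3):251--260, 1990.

\bibitem{Maggioni2026}
M.~Maggioni.
\newblock Multiscale Metric Optimal Transport (MuMOT): scalable computation with
certified cost accuracy for intrinsically low-dimensional distributions.
\newblock arXiv:2612.28994, 2026.

\bibitem{ObermanRuan}
A.~M. Oberman and Y.~Ruan.
\newblock An efficient linear programming method for optimal transportation.
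\newblock arXiv:1509.03668, 2015.

\bibitem{GridOT}
J.~Rauch and L.~Zanotti.
\newblock GridOT -- a discrete optimal transport solver on grids.
\newblock arXiv:2502.20905, 2025.

\bibitem{Schmitzer2015}
B.~Schmitzer.
\newblock A sparse algorithm for dense optimal transport.
\newblock In {\em Scale Space and Variational Methods (SSVM 2015)}, pages
629--641, 2015.

\bibitem{Schmitzer2016}
B.~Schmitzer.
\newblock A sparse multiscale algorithm for dense optimal transport.
\newblock {\em J. Math. Imaging Vision}, 56:238--259, 2016.
\newblock Statements are numbered as in arXiv:1510.05466.

\bibitem{SchmitzerSchnoerr}
B.~Schmitzer and C.~Schn\"orr.
\newblock A hierarchical approach to optimal transport.
\newblock In {\em Scale Space and Variational Methods (SSVM 2013)}, pages
452--464, 2013.

\bibitem{DOTmark}
J.~Schrieber, D.~Schuhmacher, and C.~Gottschlich.
\newblock DOTmark -- a benchmark for discrete optimal transport.
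\newblock {\em IEEE Access}, 5:271--282, 2017.

\bibitem{Sun2026}
S.~Sun, R.-J. Zhang, R.~Diao, and Y.-H. Dai.
\newblock A multiscale primal-dual interior-point relaxation method for
large-scale optimal transport problems.
\newblock arXiv:2608.12060, 2026.

\bibitem{Zangwill}
W.~I. Zangwill.
\newblock Non-linear programming via penalty functions.
\newblock {\em Management Science}, 13(5):344--358, 1967.

\end{thebibliography}
\end{document}
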